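# A Short Proof of the Variance-Adaptive Best-of-Both-Worlds Bounds for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the regret guarantees of LBINFV, the combinatorial semi-bandit algorithm of Tsuchiya, Ito, and Honda (2023). A counting argument yields one regret inequality that is linear in the prediction errors and has a free parameter for each base-arm. One choice of the parameters gives the stochastic and corrupted bounds, and another gives the data-dependent adversarial bounds. Both prediction methods are covered at once, and all leading constants are preserved or improved.

We depart from the published statement in one lower-order term: for least-squares predictions, our adversarial remainder has an extra logarithmic factor. We prove that the published remainder is false, and that a bounded shift of the regularization parameters restores it.

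## 1 INTRODUCTION

In the combinatorial semi-bandit problem, a learner repeatedly selects a subset of $d$ base-arms from a given family. It pays the sum of their losses and sees each loss that it pays. Regret can be logarithmic in the horizon $T$ when losses are stochastic, whereas order $\sqrt T$ is unavoidable against an adversary. A best-of-both-worlds (BOBW) algorithm comes close to both rates without being told which regime it faces.

Tsuchiya et al. (2023, Theorems 3 and 4) stated particularly detailed BOBW guarantees for their algorithm LBINFV. In the stochastic regime, their bound depends on the variance and gap of each base-arm, with an explicit leading constant. It degrades gracefully under corruption. In the adversarial regime, their bound adapts to the size and variation of the losses. The algorithm predicts losses by either least squares (LS) or gradient descent (GD), and each method has its own theorem.

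Much of their proof is spent manipulating nonlinear functions. The regret is first bounded by square roots and logarithms of cumulative prediction errors. These expressions are expanded separately for optimal and suboptimal base-arms and then maximized over the number of selections. The maximum is computed in closed form and simplified, and the calculation is revisited for corruptions and for GD.

**Contribution of This Study** We show that these calculations can be avoided. Each unit of prediction error costs the algorithm a certain amount of regret, which we call its *price*. The price falls as errors accumulate, so only a bounded amount of error is incurred above any given price. Integrating this observation gives a linear inequality before any expectation is taken.

**Theorem 1 (Informal).** Let $A_i$ be the expected cumulative weighted prediction error of base-arm $i$. For all $z_1,\dots,z_d>0$, the regret of LBINFV with parameter $\epsilon$ satisfies
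$$
2R_T\le \sum_{i=1}^d\Big(h(z_i)\log T+\frac{A_i}{z_i}\Big)+O(d^2),
$$
where $h(z)=\max\{4z+c\log(1+z),\,2(1+\epsilon)\}$ and $c=O(\log\epsilon^{-1})$. The guarantees in all three regimes follow by choosing $(z_i)$.

The function $h$ is already the one that appears in the final stochastic bound, so no maximization remains to be done. Table 1 compares the two proofs. Ours is given in full in Appendices A and B. Its only external ingredient is the classical basis-exchange theorem, which is needed only for matroids.

Table 1: Structure of the two proofs.

| Task | Tsuchiya et al. (2023) | This paper |
|---|---|---|
| Summing over rounds | Cubic expansion and two telescoping estimates | One counting bound |
| Obtaining $h$ | Closed-form maximization, then simplification | The integral of $u^{-2}+2u^{-1}$ |
| Optimal and suboptimal base-arms | Separate nonlinear bounds | One linear bound |
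| Corruptions | A second self-bounding calculation | Rescaling $(z_i)$ |
| LS and GD | Separate lemmas and proofs | One identity and one proof |

The argument also improves $c$ from $O((\log\epsilon^{-1})^2)$ to $O(\log\epsilon^{-1})$. For GD with step size $\eta$, it improves the factor $1/(1-2\eta)$ to $1/(1-\eta)$.

The one claim we do not recover is the additive $O(d\log T)$ term in the adversarial bound for LS. Proposition 1 shows that this claim is false. Proposition 2 obtains it, together with all the other guarantees, after a small change to the algorithm. Neither proposition is used in the main proof.

## 2 RELATED WORK

Bubeck and Slivkins (2012) introduced BOBW bandit algorithms. Wei and Luo (2018), Zimmert et al. (2019), and Ito (2021) developed them for semi-bandits. The closest works to ours are Tsuchiya et al. (2023) and its multi-armed predecessor, Ito et al. (2022). We retain, and prove again, three of their ingredients: the one-coordinate stability estimates, the error estimate for optimal base-arms, and the gap-dependent regret lower bound.

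Other ingredients are classical. The potential argument is the standard one for optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013). Our prediction identity underlies the running-variance recursion of Welford (1962), and its use for GD is a tracking argument in the style of Herbster and Warmuth (2001). We use the self-bounding technique of Gaillard et al. (2014), Wei and Luo (2018), and Zimmert and Seldin (2021).

Bounds that are linear in a variance term for every learning rate are familiar under full information (Koolen and van Erven, 2015; Koolen et al., 2016). Counting observations up to a threshold is familiar from UCB analyses (Kveton et al., 2015). Our contribution is to use such a count to derive the linear bound for LBINFV directly, without losing its leading constants.

Later studies treat integer-valued actions (Nakamura et al., 2025), Markov decision processes (Li et al., 2026), and other multi-armed bandit algorithms with sharper adversarial rates (Nguyen et al., 2025; Zhang, 2026). We know of no earlier simplification of the theorem considered here.

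## 3 PRELIMINARIES

### 3.1 Combinatorial Semi-Bandits

Let $\mathcal A\subset\{0,1\}^d$ contain at least two actions, and suppose that every base-arm belongs to some action. Write $m=\max_{a\in\mathcal A}\|a\|_1$ and $\mathcal X=\operatorname{conv}(\mathcal A)$. We call $\mathcal A$ *size-invariant* if all actions have size $m$, and a *matroid* if its actions are the bases of a matroid. As in the original theorem, $T\ge\max\{d,55\}$, so $\gamma:=\log T\ge4$.

In round $t$, the environment fixes $\ell(t)\in[0,1]^d$. The learner then draws $a(t)\in\mathcal A$ using fresh randomness and observes the losses of the selected base-arms. Its regret is
$$
R_T=\mathbb E\Big[\sum_{t=1}^T\langle\ell(t),a(t)\rangle\Big]-L^*,
\qquad
L^*=\min_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\langle\ell(t),a\rangle\Big].
$$

### 3.2 Considered Regimes

In the *adversarial regime*, $\ell(t)$ may depend arbitrarily on earlier rounds. With $\bar\ell=T^{-1}\mathbb E[\sum_t\ell(t)]$, define
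$$
Q_2=\mathbb E\Big[\sum_{t=1}^T\|\ell(t)-\bar\ell\|_2^2\Big],
\qquad
V_1=\mathbb E\Big[\sum_{t=1}^{T-1}\|\ell(t+1)-\ell(t)\|_1\Big].
$$

In the *stochastic regime with adversarial corruptions*, a vector $\ell'(t)\in[0,1]^d$ is drawn from a fixed distribution, independently of the past. An adversary sees it and replaces it by $\ell(t)$. The corruption level is $C=\mathbb E[\sum_t\|\ell(t)-\ell'(t)\|_\infty]$. The *stochastic regime* is the case $C=0$.

Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $\ell_i'(t)$. Assume that $\langle\mu,a\rangle$ has a unique minimizer $a^*\in\mathcal A$. Put $I^*=\{i:a_i^*=1\}$, $J^*=[d]\setminus I^*$, and $\Delta_a=\langle\mu,a-a^*\rangle$. The gaps are
$$
\Delta_{i,\min}=\min_{a:\,a_i=1}\Delta_a\quad(i\in J^*),
\qquad
\Delta'_{i,\min}=\min_{a:\,a_i=0}\Delta_a\quad(i\in I^*),
$$
where an empty minimum is $\infty$.

## 4 ALGORITHM

We recall LBINFV. Fix $\epsilon\in(0,1/2]$ and put $\beta_0=1+\epsilon$. The algorithm draws $a(t)$ with mean
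$$
x(t)=\operatorname*{arg\,min}_{x\in\mathcal X}\Big\{\Big\langle m(t)+\sum_{s<t}\widehat\ell(s),x\Big\rangle+\sum_{i=1}^d\beta_i(t)\varphi(x_i)\Big\},
\tag{1}
$$
where
$$
\varphi(z)=z-1-\log z+\gamma\big(z+(1-z)\log(1-z)\big).
$$
This function is convex and nonnegative on $(0,1]$. Writing $r_i(t)=\ell_i(t)-m_i(t)$, the remaining quantities are
$$
\widehat\ell_i(t)=m_i(t)+\frac{a_i(t)r_i(t)}{x_i(t)},
\qquad
\beta_i(t)=\sqrt{\beta_0^2+\frac1\gamma\sum_{s<t}\alpha_i(s)},
$$
$$
\alpha_i(t)=a_i(t)r_i(t)^2\min\Big\{1,\frac{2(1-x_i(t))}{\gamma x_i(t)^2}\Big\}\in[0,1].
$$

The prediction $m_i(t)$ starts at $1/2$ and changes only when base-arm $i$ is selected. In that case,
$$
m_i(t+1)=(1-\theta)m_i(t)+\theta\ell_i(t).
\tag{2}
$$
LS takes $\theta=1/(k+1)$ at the $k$-th selection, so it averages $1/2$ and the observed losses. GD takes a fixed $\theta=\eta\in(0,1/2)$.

## 5 REGRET ANALYSIS

Define
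$$
w=\begin{cases}2&\mathcal A\text{ is a matroid},\\2\min\{m,|J^*|\}&\text{otherwise},\end{cases}
\qquad
\bar v=\begin{cases}w&\mathcal A\text{ is size-invariant},\\2|I^*|&\text{otherwise}.\end{cases}
$$
Here $w$ is the constant $w(\mathcal A)$ of Tsuchiya et al. (2023), since $|J^*|=d-m$ for size-invariant sets. Put
$$
K=2\log(1+1/\epsilon)>2,\qquad c=18K,\qquad h(z)=\max\{4z+c\log(1+z),\,2\beta_0\}.
$$
The function $h$ is $(4+c)$-Lipschitz on $[0,\infty)$ and satisfies
$$
h(z)=2\beta_0\quad(z\le1/c),
\qquad
h(\lambda z)\le\lambda h(z)\quad(\lambda\ge1).
\tag{3}
$$
The prediction method enters only through the quantities in Table 2.

Table 2: Notation for the two prediction methods.

| Method | $\kappa$ | $b$ | $M$ |
|---|---|---|---|
| LS | $1$ | $1/4$ | $\min\{L^*,mT-L^*,Q_2\}$ |
| GD | $1/(1-\eta)$ | $1/(4\eta)$ | $\min\{L^*,mT-L^*,Q_2,2V_1/\eta\}+d/\eta$ |

### 5.1 Regret Upper Bounds

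**Theorem 2 (Formal regret bounds).** Run LBINFV with LS or GD. In the stochastic regime with adversarial corruptions, let
$$
\zeta_i=\frac{w(\sigma_i^2+1/\gamma)}{\Delta_{i,\min}}\quad(i\in J^*),
\qquad
\zeta_i=\frac{2\bar v}{\sqrt\gamma\,\Delta'_{i,\min}}\quad(i\in I^*),
$$
$$
\mathcal R=\kappa\gamma\sum_{i=1}^d h(\zeta_i)+dm+cd(1+b+\log\gamma).
$$
Then
$$
R_T\le\mathcal R+4\sqrt{cCm\mathcal R}.
\tag{4}
$$
In particular, $R_T\le\mathcal R$ in the stochastic regime. In the adversarial regime,
$$
R_T\le\sqrt{4\kappa dM\gamma}+2cd\gamma\log\Big(3+\sqrt{\frac{M}{d\gamma}}\Big)+dm.
\tag{5}
$$

### 5.2 Comparison with Existing Regret Bounds

We now check Theorem 2 against Theorems 3 and 4 of Tsuchiya et al. (2023). Implied constants may depend on the input parameters $\epsilon$ and $\eta$. As in that paper, $o(\cdot)$ refers to a fixed instance with $T\to\infty$.

**Stochastic and corrupted regimes.** The Lipschitz property of $h$ gives
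$$
\begin{aligned}
\mathcal R\le{}&\kappa\Big(\sum_{i\in J^*}h\Big(\frac{w\sigma_i^2}{\Delta_{i,\min}}\Big)+2(1+\epsilon)|I^*|\Big)\log T\\
&+2(4+c)\sum_{i\in I^*}\frac{\bar v}{\Delta'_{i,\min}}\sqrt{\log T}+o(\sqrt{\log T}).
\end{aligned}
$$
For size-invariant sets, $\bar v$ equals their $v(\mathcal A)$. For other sets the difference does not matter: by (3), the term containing $\bar v$ can be deleted once $\zeta_i\le1/c$ for all $i\in I^*$, which holds for large $T$. Thus (4) implies their stochastic bounds (11) and (13) and both of their corruption bounds.

**Adversarial regime, GD.** Put $s=\sqrt{M/(d\gamma)}$. We have
$$
2c\log(3+s)\le\eta(3+s)+2c\log(2c/\eta),
\qquad
2\sqrt\kappa+\eta\le\frac{2}{\sqrt{1-2\eta}}.
$$
Hence (5) gives $R_T\le\sqrt{4dM\gamma/(1-2\eta)}+O(d\gamma)+dm$. Since $m\le d$, this implies their bound (14).

**Adversarial regime, LS.** Their bound (12) has the same leading term as (5). (It prints the undefined symbol $Q_\infty$, while their informal theorem and their proof use $Q_2$.) Its remainder is $O(d\log T)$ plus terms independent of $T$.

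Their Appendix B.4 obtains this remainder by absorbing a multiple of $\gamma\log\beta_i(T+1)$ into $O(\gamma)$, on the ground that $\beta_i(T+1)=O(T)$. That reasoning gives only $O(d\log^2T)$ in total, which (5) also gives. The step cannot be repaired.

**Proposition 1.** Fix $\epsilon\in(0,1/2]$ and $d\ge3$, and let $\mathcal A$ consist of the $d$ unit vectors. For all sufficiently large $T$, there is an adaptive adversary with $L^*=\lceil d^3\log T\rceil$ against which LBINFV with LS satisfies
$$
R_T\ge\sqrt{4dL^*\log T}+\Big(\frac23\log d-10\Big)d\log T.
$$

Since $d$ is arbitrary, the remainder is not $O(d\log T)$. On these instances, the remainder in (5) has the correct order $d\log d\log T$. A bounded change to the regularizer removes the extra factor.

**Proposition 2.** In (1), replace $\beta_i(t)$ by $\beta_i(t)+\min\{1,\beta_i(t)-\beta_0\}$. Then (4) remains valid, and (5) improves to
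$$
R_T\le\sqrt{4\kappa dM\gamma}+2cd\gamma+dm.
$$

### 5.3 Key Technique and Analysis

Write $A_i=\mathbb E[\sum_t\alpha_i(t)]$. The analysis rests on the following inequality.

**Lemma 1.** *In every regime and for all $z_1,\dots,z_d>0$,*
$$
2R_T\le\sum_{i=1}^d\Big(\gamma h(z_i)+\frac{A_i}{z_i}\Big)+d(m+c).
\tag{6}
$$

To prove it, we show that the price of $\alpha_i(t)$ is at most $\min\{K,1/(\beta_i(t)-1)\}$. By the definition of $\beta_i(t)$, the total error incurred at a price above $u$ is at most $\gamma(u^{-2}+2u^{-1})+1$. Integrating over $u$ produces the linear and logarithmic parts of $h$. The cap $K$ produces its constant branch.

To apply it in the stochastic regime, we choose $z_i$ so that $\sum_iA_i/z_i$ is at most $R_T$, up to lower-order terms. One copy of $R_T$ then cancels. Under corruption, we scale all the $z_i$ by a common factor. In the adversarial regime, we take them equal.

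## 6 CONCLUSION AND FUTURE WORK

The guarantees of LBINFV follow from one linear inequality, proved by counting how much prediction error can be incurred at each price. The same count explains the logarithmic remainder for LS and shows how to remove it. Our counterexample concerns $L^*$ and uses an adaptive adversary. We leave open whether the unmodified LS algorithm has remainder $O(d\log T)$ against oblivious adversaries, or for the $Q_2$ and $mT-L^*$ bounds alone.

## A COMMON ANALYSIS

### A.1 Proof of Lemma 1

For $\beta\ge\beta_0$, define the price
$$
p(\beta)=\int_0^1\frac{2s}{\beta-s}\,ds.
$$
Using $\beta-1\le\beta-s\le\beta$, or bounding the integrand by $2/(\beta_0-s)$, we get
$$
\frac1\beta\le p(\beta)\le\min\Big\{K,\frac1{\beta-1}\Big\}.
\tag{7}
$$

**One coordinate.** The Bregman divergence of $\varphi$ is a sum of two nonnegative terms:
$$
D(y,x)=\Big(\frac yx-1-\log\frac yx\Big)+\gamma\Big((1-y)\log\frac{1-y}{1-x}+y-x\Big).
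$$
We claim that, for $x\in(0,1)$, $y\in(0,1]$, $|r|\le1$, and $\beta\ge\beta_0$,
$$
\frac rx(x-y)-\beta D(y,x)\le\frac{p(\beta)}2\,r^2\min\Big\{1,\frac{2(1-x)}{\gamma x^2}\Big\}.
\tag{8}
$$

Keep only the first term of $D$. The resulting expression is largest at $y/x=\beta/(\beta+r)$, where it equals
$$
r-\beta\log\Big(1+\frac r\beta\Big)=r^2\int_0^1\frac{s}{\beta+rs}\,ds\le\frac{p(\beta)}2r^2.
$$
This proves (8) unless $\gamma x^2>2(1-x)$. In that case $\gamma x\ge1$, since otherwise $x<1/4$ and $\gamma x^2<x<2(1-x)$. Thus $\xi=r/(\beta\gamma x)$ lies in $[-1,1]$. Now keep only the second term of $D$. The maximum is at $(1-y)/(1-x)=e^\xi$ and equals
$$
\beta\gamma(1-x)(e^\xi-1-\xi)\le\beta\gamma(1-x)\xi^2=\frac{r^2}{2\beta}\cdot\frac{2(1-x)}{\gamma x^2}.
$$
Together with (7), this proves (8).

**One round.** Let
$$
F_t(y)=\sum_{s<t}\langle\widehat\ell(s),y\rangle+\sum_i\beta_i(t)\varphi(y_i).
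$$
A coordinate that equals one throughout $\mathcal X$ contributes nothing to the sum in the next display and is omitted from it. Every other coordinate has $0<x_i(t)<1$, because $\varphi'$ diverges at both endpoints.

Since $\varphi\ge0$ and $\beta_i$ is nondecreasing, $F_{t+1}(y)\ge F_t(y)+\langle\widehat\ell(t),y\rangle$. The first-order optimality condition for (1) therefore gives, for $y\in\mathcal X$ with positive coordinates,
$$
F_{t+1}(y)\ge F_t(x(t))+\langle\widehat\ell(t),x(t)\rangle-\sum_i\Big[\frac{a_i(t)r_i(t)}{x_i(t)}(x_i(t)-y_i)-\beta_i(t)D(y_i,x_i(t))\Big].
$$
Applying (8) with $r=a_i(t)r_i(t)$ yields
$$
\langle\widehat\ell(t),x(t)\rangle\le\min_{\mathcal X}F_{t+1}-\min_{\mathcal X}F_t+\frac12\sum_ip(\beta_i(t))\alpha_i(t).
\tag{9}
$$

**All rounds.** Let $a^\circ$ attain $L^*$, and choose actions $a^{(i)}$ with $a^{(i)}_i=1$. Set
$$
y=\Big(1-\frac d{2T}\Big)a^\circ+\frac1{2T}\sum_ia^{(i)}\in\mathcal X.
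$$
Its expected cumulative loss is at most $L^*+dm/2$. Moreover, $\varphi(y_i)\le\gamma$ by convexity, since $y_i\in[1/(2T),1]$, $\varphi(1)=\gamma$, and
$$
\varphi\Big(\frac1{2T}\Big)\le\gamma+\log2-1+\frac{1+\gamma}{2T}\le\gamma.
$$
Sum (9) over $t$, and use $F_1\ge0$ and $\min F_{T+1}\le F_{T+1}(y)$. This gives
$$
\sum_t\langle\widehat\ell(t),x(t)-y\rangle\le\sum_i\Big(\gamma\beta_i(T+1)+\frac12\sum_tp(\beta_i(t))\alpha_i(t)\Big).
$$
By (7),
$$
\gamma\big(\beta_i(t+1)-\beta_i(t)\big)=\frac{\alpha_i(t)}{\beta_i(t+1)+\beta_i(t)}\le\frac12p(\beta_i(t))\alpha_i(t).
$$
Since $\widehat\ell(t)$ is conditionally unbiased, we conclude that
$$
2R_T\le dm+\sum_i\mathbb E\Big[2\gamma\beta_0+2\sum_tp(\beta_i(t))\alpha_i(t)\Big].
\tag{10}
$$

**Counting by price.** Fix $i$ and $u>0$. If $p(\beta_i(t))>u$, then $\beta_i(t)<1+1/u$ by (7). Hence $\sum_{s<t}\alpha_i(s)\le\gamma(u^{-2}+2u^{-1})$. Applying this to the last such round gives
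$$
\sum_t\alpha_i(t)\,\mathbf 1\{p(\beta_i(t))>u\}\le\gamma\Big(\frac1{u^2}+\frac2u\Big)+1.
\tag{11}
$$

Write $z=z_i$. If $2Kz\le1$, every price is at most $1/(2z)$. The $i$-th summand in (10) is then at most $2\gamma\beta_0+A_i/z$.

If $2Kz>1$, every price $p$ satisfies $p\le\frac1{2z}+\int_{1/(2z)}^K\mathbf 1\{p>u\}\,du$. Integrating (11) bounds the summand by
$$
\gamma\big(2\beta_0+4z+4\log(2Kz)\big)+\frac{A_i}z+2K.
$$
Here $2\beta_0\le3\le5\log(1+2Kz)$, so
$$
2\beta_0+4\log(2Kz)\le9\log(1+2Kz)\le c\log(1+z).
$$
In both cases the summand is at most $\gamma h(z)+A_i/z+c$, which proves (6). ∎

### A.2 Prediction Errors

**Lemma 2.** *Let $N_i=\sum_ta_i(t)$. For either prediction method and any $u\in[0,1]$,*
$$
\sum_ta_i(t)r_i(t)^2\le\kappa\Big(\sum_ta_i(t)(\ell_i(t)-u)^2+b+\log(1+N_i)\Big).
$$
*For GD, $u$ may be replaced by a sequence $u(t)\in[0,1]$ if $\frac2\eta\sum_{t<T}|u(t+1)-u(t)|$ is added inside the parentheses.*

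*Proof.* In a round with $a_i(t)=1$, expanding (2) gives
$$
(1-\theta)r_i(t)^2=(\ell_i(t)-u)^2+\Big(\frac1\theta-1\Big)(m_i(t)-u)^2-\frac1\theta(m_i(t+1)-u)^2.
\tag{12}
$$
For LS, the last two coefficients are $k$ and $k+1$ at the $k$-th selection. These terms telescope to at most $1/4$. The terms $\theta r_i(t)^2$ sum to at most $\sum_{k\le N_i}1/(k+1)\le\log(1+N_i)$.

For GD, increase the coefficient $1/\eta-1$ to $1/\eta$. The last two terms then telescope to at most $1/(4\eta)$. A change from $u(t)$ to $u(t+1)$ adds at most $2|u(t+1)-u(t)|/\eta$ to the telescoping sum. ∎

### A.3 Regret Lower Bound

Put $n_i=\mathbb E[\sum_t|a_i(t)-a_i^*|]$. Let $g_i=\Delta_{i,\min}/w$ for $i\in J^*$ and $g_i=\Delta'_{i,\min}/\bar v$ for $i\in I^*$. A base-arm contained in every action has $n_i=A_i=0$, and we use the convention $\infty\cdot0=0$.

**Lemma 3.** *In the stochastic regime with adversarial corruptions, $\sum_ig_in_i\le R_T+2Cm$.*

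*Proof.* We first show that every action $a$ satisfies
$$
\sum_ig_i|a_i-a_i^*|\le\Delta_a.
\tag{13}
$$
Suppose that $\mathcal A$ is not a matroid. Relative to $a^*$, the action $a$ adds at most $w/2$ base-arms and removes at most $\bar v/2$. The gap of each of these base-arms is at most $\Delta_a$, so (13) follows.

For matroids, we use the exchange theorem of Brualdi (1969): for any bases $B,B'$, there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that each $(B\setminus\{i\})\cup\{\pi(i)\}$ is a base. Take $B=I^*$ and let $B'$ be the support of $a$. Each difference $\mu_{\pi(i)}-\mu_i$ is the gap of an action that omits $i$ and contains $\pi(i)$. It is therefore at least $g_i+g_{\pi(i)}$. These differences sum to $\Delta_a$, proving (13).

Finally, since $\|a(t)-a^*\|_1\le2m$,
$$
\mathbb E\Big[\sum_t\Delta_{a(t)}\Big]=\mathbb E\Big[\sum_t\langle\ell'(t),a(t)-a^*\rangle\Big]\le R_T+2Cm.\qquad∎
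$$

## B PROOF OF THEOREM 2

Both bounds are trivial if $R_T<0$, so assume $R_T\ge0$.

### B.1 Proof for the Stochastic Regime with and without Corruptions

Let $C_i=\mathbb E[\sum_ta_i(t)|\ell_i(t)-\ell_i'(t)|]$, so that $\sum_iC_i\le Cm$. We claim that every base-arm satisfies
$$
A_i\le\kappa\big(\zeta_ig_in_i+b+\log\gamma+2C_i\big).
\tag{14}
$$
For $i\in J^*$, we have $\zeta_ig_i=\sigma_i^2+1/\gamma$. The claim follows from Lemma 2 with $u=\mu_i$ and the inequalities
$$
(\ell_i-\mu_i)^2\le(\ell_i'-\mu_i)^2+2|\ell_i-\ell_i'|,
\qquad
\log(1+N_i)\le\log\gamma+\frac{N_i}\gamma.
$$
For $i\in I^*$, write $x=x_i(t)$. The conditional mean of $\alpha_i(t)$ is at most
$$
\min\Big\{x,\frac{2(1-x)}{\gamma x}\Big\}\le\frac{2(1-x)}{\sqrt\gamma}.
$$
Here we use the first entry when $x\le\gamma^{-1/2}\le1/2$, and the second otherwise. Thus $A_i\le2n_i/\sqrt\gamma=\zeta_ig_in_i$, proving (14).

For $\lambda\ge1$, choose $z_i=\lambda\kappa\max\{\zeta_i,1/c\}$. By (3), $h(z_i)\le\lambda\kappa h(\zeta_i)$. By (14) and Lemma 3,
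$$
\sum_i\frac{A_i}{z_i}\le\frac{R_T+2Cm+cd(b+\log\gamma)+2cCm}{\lambda}.
$$
Lemma 1 now gives
$$
2R_T\le\lambda\mathcal R+R_T+\frac{4cCm}\lambda.
$$
Taking $\lambda=1+2\sqrt{cCm/\mathcal R}$ proves (4). ∎

### B.2 Proof for the Adversarial Regime

For $u=0$, $u=\mathbf 1$, and $u=\bar\ell$, the quantity $\mathbb E[\sum_{t,i}a_i(t)(\ell_i(t)-u_i)^2]$ is at most $L^*+R_T$, $mT-L^*-R_T$, and $Q_2$, respectively. For GD, the choice $u(t)=\ell(t)$ makes it zero at the additional cost $2V_1/\eta$. Lemma 2 therefore gives
$$
\sum_iA_i\le\kappa(M+R_T+2d\gamma).
$$

For $\nu\ge1$, choose every $z_i=\kappa(1+\nu)/2$. Since $1\le z_i\le1+\nu$, Lemma 1 gives
$$
2R_T\le d\gamma\big(2\kappa(1+\nu)+c\log(2+\nu)\big)+\frac{2(M+R_T+2d\gamma)}{1+\nu}+d(m+c).
$$
Collect the terms in $R_T$ and multiply by $(1+\nu)/(2\nu)\le1$. Using $(1+\nu)^2/\nu\le\nu+3$, we obtain
$$
R_T\le\kappa d\gamma(\nu+3)+\frac M\nu+2d\gamma+cd\gamma\log(2+\nu)+d(m+c).
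$$
Take $\nu=1+\sqrt{M/(\kappa d\gamma)}$. The first three terms total at most $\sqrt{4\kappa dM\gamma}+10d\gamma$. Since $10\gamma+c\le c\gamma$, this proves (5). ∎

## C PROOF OF PROPOSITION 1

The adversary first drives all predictions close to one. It then supplies mostly zero losses to arms that have small selection probability. The resulting errors are large and negative, so the cubic term of $r-\beta\log(1+r/\beta)$ contributes to the actual regret.

Throughout this appendix, $d$ and $\epsilon$ are fixed and $T\to\infty$. Implied constants depend only on $d$ and $\epsilon$.

### C.1 The Adversary

Put
$$
T_1=\lceil d^3\gamma\rceil,\qquad T_2=\lceil e^{\gamma^{2/3}}\rceil,\qquad H=\gamma^4,\qquad G_i(t)=\sum_{s<t}\widehat\ell_i(s).
$$
Arm $d$ has loss $\mathbf 1\{t\le T_1\}$. An arm $i<d$ has loss zero if $T_1<t\le T_2$ and $G_i(t)\ge H$, and loss one otherwise. Thus $L^*=T_1$ and
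$$
R_T=\mathbb E\Big[\sum_{i<d}\sum_{t>T_1}a_i(t)\ell_i(t)\Big].
\tag{15}
$$

By (5), the learner's expected loss is $O(\gamma)$. Lemma 2 with $u=0$ then gives $\mathbb E[\sum_ta_ir_i^2]=O(\gamma)$, and hence $\mathbb E[\sum_ta_im_i^2]=O(\gamma)$. Consequently, each of the martingale difference sequences
$$
(a_i-x_i)m_i,\qquad
\mathbf 1\{t\le T_1\}(a_i-x_i),\qquad
\mathbf 1\{x_i\ge\tfrac1{2d}\}(\widehat\ell_i-\ell_i)
\tag{16}
$$
has total variance $O(\gamma)$. By Markov's inequality and Doob's maximal inequality, the following hold for all $i$ on an event of probability at least $1-1/d$:

- $\sum_ta_i(\ell_i+r_i^2)=O(\gamma)$, and therefore $\beta_i(t)=O(1)$ for all $t$.
- Each sequence in (16) has sum $O(\sqrt\gamma)$ in absolute value over every interval of rounds.

The rest of the argument is deterministic on this event. At the $k$-th selection of arm $i$, its prediction is $O(\gamma/k)$. It follows that
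$$
\sum_t(a_i+x_i)m_i=O(\gamma^2).
\tag{17}
$$

### C.2 The Selection Probabilities

Optimality on the simplex means that
$$
G_i(t)+m_i(t)+\beta_i(t)\varphi'(x_i(t))\quad\text{does not depend on }i,
\tag{18}
$$
where $\varphi'(z)=1-1/z-\gamma\log(1-z)$.

Suppose that $x_j(s)\ge1/(2d)$ for all $s<t$. Then $\alpha_j(s)\le8d^2a_j(s)r_j(s)^2/\gamma$, so $\beta_j(t)=\beta_0+O(1/\gamma)$. Also, $G_j(t)=\sum_{s<t}\ell_j(s)+O(\sqrt\gamma)$.

Suppose in addition that $G_j(t)\le\min_iG_i(t)+O(\sqrt\gamma)$. Compare $j$ in (18) with an arm of probability at least $1/d$. Since $0<\varphi'(1/d)=O(\gamma)$, we obtain $\varphi'(x_j(t))\ge\varphi'(1/d)-O(\sqrt\gamma)$. As $\varphi''\ge\gamma$, this gives
$$
x_j(t)\ge\frac1d-O(\gamma^{-1/2})\ge\frac1{2d}.
\tag{19}
$$

By induction, (19) holds for every arm in the first $T_1$ rounds. Each arm is therefore selected at least $d^2\gamma-O(\sqrt\gamma)$ times in these rounds, and $G_i(T_1+1)=T_1+O(\sqrt\gamma)$.

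For $i<d$, let $\tau_i$ be the first round after $T_1$ with $G_i(\tau_i)\ge H$. Before that round, $\widehat\ell_i\ge m_i\ge1/2$. Thus $G_i$ increases until $\tau_i$, and $\tau_i=O(H)$.

We next show by induction on $t>T_1$ that $x_d(t)\ge1/(2d)$, and that $G_i(t)\ge\epsilon H/3$ whenever $t\ge\tau_i$. Assume the first claim before round $t$ and the second at round $t$. Then $G_d(t)=T_1+O(\sqrt\gamma)$, and (19) applies to arm $d$.

Compare arms $i<d$ and $d$ in (18). Using $1-x_d\ge x_i$ and $1-x_i\ge1/(2d)$, we get
$$
\frac{\beta_i}{x_i}=G_i+O\Big(\gamma\log\frac e{x_i}\Big).
\tag{20}
$$
For $t\ge\tau_i$, this implies
$$
x_i=O(\gamma^{-4}),\qquad x_iG_i=\beta_i+O(\gamma^{-2})\ge1+\frac\epsilon2,\qquad\alpha_i=a_ir_i^2.
\tag{21}
$$
A loss of one cannot decrease $G_i$. A loss of zero requires $G_i(t)\ge H$, and then
$$
G_i(t+1)\ge G_i(t)-\frac1{x_i(t)}\ge H\Big(1-\frac1{1+\epsilon/2}\Big)\ge\frac{\epsilon H}3.
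$$
This completes the induction.

### C.3 The Regret of One Arm

Fix $i<d$ and drop its index, so that $m$ now denotes its prediction. For $t\ge\tau$, set
$$
\rho(t)=\log\frac{G(t+1)}{G(t)}=\log\Big(1+\frac{xm+ar}{xG}\Big),
\qquad
S(t)=a\Big(r-\beta\log\Big(1+\frac r\beta\Big)\Big)\ge0.
$$
Note that $|xm+ar|\le1$. Considering $a=0$ and $a=1$ separately, (21) gives
$$
\beta\rho=xm+a\beta\log(1+r/\beta)+O\big(\gamma^{-2}(xm+am+a\ell)\big).
$$
By (17), the absolute errors sum to $O(1)$. Using the first sequence in (16), we can therefore write
$$
a\ell=S+\beta\rho+\xi,
\tag{22}
$$
where $\xi$ has sum $O(\sqrt\gamma)$ over every interval.

**The estimate stays small until $T_2$.** By (20), a round $t>T_1$ with $G(t)<H$ has $1/x=O(H)$, and hence $G(t+1)=O(H)$. During a run of rounds in $[\tau,T_2]$ with $G\ge H$, the loss is zero, so $\rho\le-\xi/\beta$. Since $1/\beta$ is monotone and bounded, summation by parts gives
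$$
0\le\log G(t)=O(\sqrt\gamma)\qquad(\tau\le t\le T_2+1).
\tag{23}
$$
In particular, $x(t)\ge e^{-O(\sqrt\gamma)}$ on $[\tau,T_2]$. By (17) and the choice of $T_2$, some round in this interval has $m(t)=o(1)$.

**The regularization grows.** Let $n$ be the number of selections before $\tau$, and put $B=\sqrt{n/\gamma}\ge d-o(1)$. These selections all have loss one. Their squared errors total $\sum_{k\le n}(2k)^{-2}<1/2$, so $\beta(\tau)\le2$.

Because losses are binary, summing (12) with $u=0$ gives
$$
\sum_{s<t}a(s)r(s)^2\ge\Big(\frac12+\sum_{s<t}a(s)\ell(s)\Big)(1-m(t))-\frac14.
$$
Together with (21), this yields $\gamma\beta(t)^2\ge n(1-m(t))$ for $t\ge\tau$. Therefore
$$
1-m(t)\le\frac{\beta(t)^2}{B^2}\quad(t\ge\tau),
\qquad
\beta(T_2+1)\ge d-o(1).
\tag{24}
$$

**Regret up to $T_2$.** Let $\Lambda=\sum_{t=\tau}^{T_2}a\ell$. By (22), (23), and summation by parts, $\Lambda=\sum_{t=\tau}^{T_2}S+O(\sqrt\gamma)$.

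From (24), we have $-r\ge1-\beta^2/B^2-\ell$ and $\ell r^2\le\ell\beta^2/B^2$. Since $\log(1+s)\le s-s^2/2+s^3/3$ for $s>-1$,
$$
S\ge a\Big(\frac{r^2}{2\beta}-\frac{r^3}{3\beta^2}\Big)
\ge ar^2\Big(\frac1{2\beta}+\frac1{3\beta^2}\Big)-\frac{a(r^2+\ell)}{3B^2}.
$$
We have $ar^2=\gamma(\beta(t+1)^2-\beta(t)^2)$. The first term on the right therefore sums to at least
$$
\gamma\int_{\beta(\tau)}^{\beta(T_2+1)}\Big(1+\frac2{3s}\Big)ds\ge\gamma\Big(d+\frac23\log d-\frac52\Big).
$$
Lemma 2, applied to the first $T_2$ rounds, gives $\sum_{t\le T_2}ar^2\le n+\Lambda+o(\gamma)$. The subtracted term thus sums to at most $\gamma/3+\Lambda/d^2+o(\gamma)$. For large $T$, it follows that $(1+d^{-2})\Lambda\ge\gamma(d+\frac23\log d-3)$, and hence
$$
\Lambda\ge\gamma\Big(d+\frac23\log d-4\Big).
$$

**Regret after $T_2$.** All remaining losses of this arm equal one, so $\widehat\ell\ge m\ge1/(2T_2+2)$. Thus $\rho\ge0$ and $\log G(T+1)\ge\gamma-o(\gamma)$. Equations (22)–(24) give
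$$
\sum_{t>T_2}a\ell\ge\beta(T_2+1)\log\frac{G(T+1)}{G(T_2+1)}-O(\sqrt\gamma)\ge(d-1)\gamma.
$$

These bounds hold for all $d-1$ arms on an event of probability at least $1-1/d$. The sum in (15) is always nonnegative. Since $(1-1/d)(d-1)\ge d-2$, we obtain
$$
R_T\ge(d-2)\Big(2d+\frac23\log d-5\Big)\gamma
\ge\Big(2d^2+\frac23d\log d-10d+10\Big)\gamma.
$$
The proposition follows because $\sqrt{4dL^*\gamma}\le2d^2\gamma+1$. ∎

## D PROOF OF PROPOSITION 2

Write $\widetilde\beta=\beta+\min\{1,\beta-\beta_0\}$. This parameter starts at $\beta_0$ and is nondecreasing. Its increments are at most twice those of $\beta$, and equal them once $\beta\ge\beta_0+1$. The derivation of (10) therefore applies with the price
$$
\widetilde p=\frac12p(\widetilde\beta)+
\begin{cases}1/\beta&\beta<\beta_0+1,\\1/(2\beta)&\beta\ge\beta_0+1.\end{cases}
$$

In the second case, (7) gives $\widetilde p\le1/\beta$. In the first, $\widetilde p\le K/2+1\le K$. Also, $\beta(\beta-1)\le2(\widetilde\beta-1)$ on $[\beta_0,\beta_0+1]$, because the left side is convex, the right side is affine, and the inequality holds at both endpoints. Hence
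$$
\widetilde p\le\frac1{\beta(\beta-1)}+\frac1\beta=\frac1{\beta-1}.
$$
Both upper bounds in (7) thus hold for $\widetilde p$ in both cases. Lemma 1 and (4) follow as before.

In addition, $\widetilde p>u$ forces $\beta<\max\{1/u,5/2\}$. The right side of (11) can therefore be replaced by $\gamma(u^{-2}+6)+1$. Integrating shows that Lemma 1 also holds with $4z+c$ in place of $h(z)$, since $2\beta_0+12K\le c$. In Appendix B.2, this replaces $\log(2+\nu)$ by one and gives the claimed bound. ∎
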